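\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BQP}{\mathsf{BQP}}
\newcommand{\Dd}{\mathsf{D}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\diag}{\operatorname{diag}}

\title{High-dimensional diffusion problems of polynomial contrast\\
are not BQP-hard under black-box reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse linear systems can encode every quantum computation, and this is the main evidence that quantum linear solvers give exponential speedups. We show that this evidence does not carry over to their standard application, the Poisson equation with a variable coefficient. Suppose that the data are computed classically from an oracle, that the coefficient has polynomial contrast, and that the source and the output functional are normalized in $L^2$. We prove that polynomially many adaptive solves, each returning a functional to inverse polynomial accuracy, cannot decide Forrelation, which takes $\mathcal{O}(1)$ quantum queries. The dimension may be polynomial and the mesh exponentially fine. The result holds for the exact solution with symmetric matrix coefficients that are constant on each element of a uniform mesh. It also holds, with sampling of the solution allowed, for linear finite elements with scalar coefficients on that mesh, and for graph Laplacians that share a preconditioner of polynomial quality. Hence, relative to an oracle, these problems are not BQP-hard. In contrast, the finite-element system with matrix coefficients is BQP-hard. On the hard instances, the quantum computation is carried by the discretization error.
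\end{abstract}

\section{Introduction}
Consider the diffusion equation in $d$ dimensions,
\begin{equation}\label{eq:pde}
-\nabla\cdot(a\nabla u)=f \ \text{ in } \mathcal{D}=(0,1)^d,\qquad I\preceq a(x)\preceq KI .
\end{equation}
We call $K$ the \emph{contrast}. The case $a=I$ is the Poisson equation. The finite-element method (FEM) with mesh size $h$ turns \eqref{eq:pde} into a linear system
\begin{equation}\label{eq:system}
A\bm{u}=\bm{f}
\end{equation}
with about $h^{-d}$ unknowns, too many to write down when $d$ is large. A quantum linear solver \cite{HHL} returns a functional of $\bm{u}$, or a sample from it, without writing it down. Its cost is polynomial in the sparsity, the condition number, the inverse accuracy, and the logarithm of the size. This is the basis of the quantum FEM \cite{MP}. With the BPX preconditioner \cite{BPX}, the dependence on $1/h$ becomes polylogarithmic in each fixed dimension \cite{DP}.

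How much quantum computation do such solvers perform? Wang, Adler, and Hu \cite{WAH} approach this by comparing them with quantum-inspired classical algorithms. They show that randomized coordinate descent has cost exponential in $d$, with or without a multigrid hierarchy, and they derive an exponential lower bound for a least-squares form of \eqref{eq:system} from set disjointness. They conclude that the quantum FEM keeps a significant advantage.

The strongest known way to support such a conclusion is to prove $\BQP$-hardness, that is, to show that the problem encodes every efficient quantum computation. This has been done for sparse linear systems \cite{HHL}, for coupled oscillators \cite{BBKSW}, and for linear equations on higher-order networks \cite{Led}. It suggests the following question.

\begin{question}\label{q1}
Is the finite-element system for \eqref{eq:pde} with a scalar coefficient $\BQP$-hard, if high dimension, exponentially fine meshes, and optimal preconditioning are all allowed?
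\end{question}

The reduction in \cite{HHL} is \emph{black-box}: it also works for circuits that call an oracle, and each matrix entry is computed with a few classical oracle calls. We show that there is no such reduction here. Our test is the Forrelation problem \cite{Aar,AA} on a string $z$ of $2^{n+1}$ bits, which needs $\mathcal{O}(1)$ quantum queries. Suppose that a classical algorithm decides it with $T$ adaptive calls to an ideal solver for \eqref{eq:system}, each returning a sample or a functional to accuracy $\epsilon$. Suppose that the data on each element are computed with $q$ queries to $z$, and that for every $z$ the contrast is at most $K$ and the source and functional have $L^2$ norm at most one. We prove that
\begin{equation}\label{eq:main}
T\,q\,K\,\epsilon^{-1}\,d\log(1/h)=\Omega(2^{n/96}).
\end{equation}
The bound concerns the problem, so it applies to every quantum solver and every preconditioner. It is a case of Theorem~\ref{thm:lower}, which covers arbitrary graphs and requires, in place of bounded contrast, only that the matrices for different $z$ be spectrally equivalent.

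The proof uses the fact, also used in \cite{WAH}, that $A$ is a graph Laplacian. This fails for matrix coefficients, which raises a second question.

\begin{question}\label{q2}
Do anisotropic coefficients make the problem $\BQP$-hard?
\end{question}

Here the equation and its discretization behave differently. Linear finite elements on the uniform mesh, with a matrix coefficient of polynomial contrast, give a $\BQP$-hard system (Theorem~\ref{thm:hard}). For the same class of data, functionals of the exact solution obey a bound like \eqref{eq:main} (Theorem~\ref{thm:exact}). So no discretization can solve Forrelation by approximating \eqref{eq:pde} accurately. Both lower bounds give an oracle relative to which the problem is not $\BQP$-hard (Corollary~\ref{cor:oracle}).

These results do not come from a classical simulation. Random walks solve well-conditioned Laplacian systems locally \cite{AKP}, but on a mesh they need about $h^{-2}$ steps. Moreover, some of the networks covered by our theorem give superpolynomial quantum speedups \cite{ZKH,JK}. We therefore do not claim that there is no quantum advantage. We show that, in the black-box setting, the solver cannot stand in for a quantum computer.

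We build on two lines of work. Raz and Tal \cite{RT} showed that functions with small second derivatives, in the $\ell^1$ sense, cannot detect Forrelation. We use the Gaussian interpolation form of their argument; see \cite{Wu,BS}. Schild, Rao, and Srivastava \cite{SRS} proved that the entrywise absolute value of the transfer-current matrix of a graph on $N$ nodes has norm $\mathcal{O}(\log^2N)$. Gurel-Gurevich, Nachmias, and Sachdeva \cite{GNS} improved this to $\mathcal{O}(\log N)$. We extend their localization bound to spectrally comparable graphs. Our main technical step then converts it into a bound on second \emph{differences} of the solution, although one input bit may change exponentially many matrix entries by a large factor. The closest statement of the same type that we know is the relativized evidence of Shalit and Zhandry \cite{SZ} against the $\BQP$-hardness of commuting local Hamiltonians.

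Section~\ref{sec:prelim} describes the finite-element setting, the solver, and Forrelation. Section~\ref{sec:sens} bounds the sensitivity of the discrete solution, and Section~\ref{sec:lower} derives the complexity lower bound. Anisotropic coefficients are treated in Section~\ref{sec:aniso} and the oracle in Section~\ref{sec:oracle}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
We first fix notation for functions of the input string. We then define the problems and the access that an algorithm has to their solutions.

\subsection{Notation}
Products, quotients, maxima, and inequalities of vectors are entrywise, as is the absolute value of an edge vector or of a matrix. For weights $w\ge0$, let $\langle x,y\rangle_w=\sum_e w_ex_ey_e$ and $\|x\|_w^2=\langle x,x\rangle_w$. The letter $C$ and all implied constants are absolute. Tolerances satisfy $0<\epsilon\le1$.

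The input is a string $z$ of signs. A function of $z$ is \emph{$q$-query}, where $q\ge1$, if a decision tree of depth at most $q$ computes it. Let $z^i$ and $z^{ij}$ be $z$ with bit $i$, or with the distinct bits $i$ and $j$, flipped. Put
\begin{gather*}
D_i\phi(z)=\phi(z^i)-\phi(z),\qquad D_{ij}\phi(z)=\phi(z^{ij})-\phi(z^i)-\phi(z^j)+\phi(z),\\
[\phi](z)=|\phi(z)|+\sum_i|D_i\phi(z)|+\sum_{i<j}|D_{ij}\phi(z)|.
\end{gather*}
For vector functions these are applied entrywise, and we often omit the argument $z$. Write $\phi$ as a multilinear polynomial in the indicators $t_i\in\{0,1\}$ of the flipped bits. Then $[\phi]$ is the sum of the absolute values of the coefficients of degree at most two. Multiplying two such polynomials, with $t_i^2=t_i$, gives $[\phi\psi]\le[\phi][\psi]$ and
\begin{equation}\label{eq:leibniz}
\begin{aligned}
D_i(\phi\psi)&=\phi(z^i)D_i\psi+\psi D_i\phi,\\
D_{ij}(\phi\psi)&=\phi(z^{ij})D_{ij}\psi+D_j\phi(z^i)D_i\psi+D_i\phi(z^j)D_j\psi+\psi D_{ij}\phi .
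\end{aligned}
\end{equation}
Note that $D_j\phi(z^i)=D_j\phi+D_{ij}\phi$.

\begin{lemma}\label{lem:tree}
Let $z'$ be obtained from $z$ by flipping each bit independently with probability $1/(2q)$. Every real $q$-query function satisfies $[\phi](z)\le8q^2\,\E|\phi(z')|$.
\end{lemma}

\begin{proof}
The leaves of the tree partition the inputs, so it suffices to treat the indicator of one leaf. Suppose that $z$ violates $k$ of its at most $q$ conditions. The indicator is a product of $k$ factors $t_i$ and at most $q-k$ factors $1-t_i$. Its bracket is at most $2q^2$, $q$, and $1$ for $k=0,1,2$, and is zero for $k>2$. The point $z'$ reaches the leaf with probability at least $\frac12(2q)^{-k}$.
\end{proof}

\subsection{The FEM and Diffusion Systems}
Let $1/h\ge2$ be an integer. The uniform (Kuhn) mesh splits each grid cube of side $h$ into $d!$ simplices. The simplex with base corner $x^0$ and permutation $\pi$ has vertices $x^k=x^{k-1}+h\bm{e}_{\pi(k)}$, $1\le k\le d$. On it, a linear function satisfies
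\begin{equation}\label{eq:kuhn}
h\,\partial_{\pi(k)}u=u(x^k)-u(x^{k-1}).
\end{equation}
Let $V_h\subset H_0^1(\mathcal{D})$ be the continuous piecewise linear functions, and write $\Dd u=(u,\nabla u)$.

\begin{definition}[Model problem]\label{def:model}
A model problem with parameters $(d,h,K,q)$ consists of a symmetric matrix field $a$ and two $\R^{d+1}$-valued fields $b$ and $g$. They are constant on each simplex, and their values on each simplex form a $q$-query function of $z$. For every $z$, we require $I\preceq a\preceq KI$ and $\|b\|_{L^2},\|g\|_{L^2}\le1$. The exact solution $u\in H_0^1(\mathcal{D})$ and its output $J$ are given by
\begin{equation}\label{eq:weak}
\int_{\mathcal{D}}a\nabla u\cdot\nabla\phi=\int_{\mathcal{D}}b\cdot\Dd\phi\quad\forall\phi\in H_0^1(\mathcal{D}),\qquad J=\int_{\mathcal{D}}g\cdot\Dd u .
\end{equation}
Replacing $H_0^1(\mathcal{D})$ by $V_h$ defines $u_h$ and $J_h$.
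\end{definition}

For $b=(f,b')$, the source term is $f-\nabla\cdot b'$. The discrete problems that we treat form a wider class. Take a loopless multigraph with edge set $E$ on the nodes $0,1,\dots,N$, where $N\ge1$ and node $0$ is the \emph{ground}. Let $G\in\R^{E\times N}$ be its signed incidence matrix without the ground column. For $c\ge0$, put $A_c=G^T\diag(c)G$.

\begin{definition}[Diffusion system]\label{def:system}
A diffusion system with parameters $(N,q,\kappa)$ consists of such a graph and weights $w\ge0$, both independent of $z$, and of edge vectors $c(z)\ge0$, $b(z)$, and $g(z)$ such that:
\begin{itemize}
\item[(D1)] every entry of $c$, $b$, and $g$ is $q$-query;
\item[(D2)] $A(z)=A_{c(z)}$ is positive definite, $A(z)\preceq\kappa A(y)$, and $A_w\preceq\kappa A(y)$ for all inputs $z$ and $y$;
\item[(D3)] $\|b(z)\|_w\le1$ and $\|g(z)\|_w\le1$ for all $z$.
\end{itemize}
Its solution, discrete gradient, and output are
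\[
\bm{u}=A(z)^{-1}G^T(wb),\qquad v=G\bm{u},\qquad \mathcal{J}=\langle g,v\rangle_w .
\]
\end{definition}

\begin{lemma}\label{lem:fem}
If $a$ is a scalar multiple of $I$ on each simplex, then $J_h$ is the output of a diffusion system with $N<h^{-d}$, the same $q$, and $\kappa=2K$. Its solution is the vector of nodal values of $u_h$.
\end{lemma}

\begin{proof}
Merge the boundary nodes into the ground, and discard loops. For each simplex $\omega$ and each $k\ge1$, join $x^{k-1}$ to $x^k$ by an edge with $w_e=|\omega|h^{-2}$, $c_e=aw_e$, and $b_e=hb'_{\pi(k)}$. Also join each vertex of $\omega$ to the ground by an edge with $w_e=|\omega|/(d+1)$, $c_e=0$, and $b_e=f$. Treat $g$ like $b$. By \eqref{eq:kuhn}, this reproduces the finite-element equations and $J_h$, and (D1) and (D3) hold.

Let $A_\Delta$ be the stiffness matrix for $a=I$, which is $h^{d-2}$ times the $(2d+1)$-point Laplacian. Then $A_\Delta\preceq A(z)\preceq KA_\Delta$. The discrete Poincar\'e inequality gives $A_w=A_\Delta+h^dI\preceq2A_\Delta$.
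\end{proof}

\begin{remark}
Condition (D2) does not restrict the condition number of $A(z)$. Suppose that a fixed symmetric positive definite preconditioner $B$ puts the eigenvalues of every $BA(z)$ in $[1,\kappa]$. Then (D2) holds with $w$ the average of $c(z)$ over $z$. Conductances may vanish, so the mesh itself may depend on $z$. If $B=I$, we may instead let $w$ equal one on $N$ edges joining the nodes to the ground, and zero elsewhere. Then $b$ is any right-hand side of Euclidean norm at most one, and $v=\bm{u}$ on these edges.
\end{remark}

\subsection{Quantum FEM and Forrelation}
By (D2) and (D3), $\|v\|_w^2\le\kappa\|v\|_c^2=\kappa\langle b,v\rangle_w\le\kappa\|v\|_w$. Hence $\|v\|_w$ and $\|v\|_c$ are at most $\kappa$. We grant the classical outputs of a quantum solver at unit cost.

\begin{definition}[Ideal solver]\label{def:solver}
A call submits a diffusion system, described by its graph, weights, and decision trees, and requests one of the following.
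\begin{itemize}
\item[-] An \emph{estimate}: a number within $\epsilon$ of $\mathcal{J}(z)$.
\item[-] A \emph{sample}: an edge $e$ with probability $w_ev_e^2/\kappa^2$, and a failure symbol with the remaining probability. The caller may ask for $c_e(z)$ in place of $w_e$.
\end{itemize}
A \emph{$T$-step algorithm} is a classical randomized algorithm with unlimited computing time that makes at most $T$ adaptive steps. Each step reads a bit of $z$ or calls the solver. The algorithm must succeed however the solver chooses its estimates within the tolerance.
\end{definition}

A sample is what one obtains by measuring the solution state before amplitude amplification, which would change the number of calls only quadratically. Repeated samples give norms and diagonal observables. We exclude further quantum processing of the state, since that alone could solve the following problem.

Let $M=2^n$, and let $H$ be the orthogonal $M\times M$ Hadamard matrix, with entries $\pm M^{-1/2}$. For $z=(x,y)\in\{\pm1\}^{2M}$, put
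\begin{equation}\label{eq:forr}
\Phi(z)=\tfrac1M\,x^THy=\langle0|H\diag(x)H\diag(y)H|0\rangle .
\end{equation}

\begin{definition}[Forrelation \cite{Aar,AA}]
Given that $\Phi(z)\ge1/3$ or $|\Phi(z)|\le1/6$, decide which holds, with success probability at least $2/3$.
\end{definition}

By \eqref{eq:forr}, a quantum computer solves this with $\mathcal{O}(1)$ queries and $\mathcal{O}(n)$ gates.

\section{Sensitivity of Diffusion Systems}\label{sec:sens}
The matrix $H$ has norm $1$, while $|H|$ has norm $\sqrt M$. We first show that the solution operator of a diffusion system has almost no such cancellation. We then deduce that its solution depends only weakly on pairs of input bits. Throughout, $\Lambda=2\ln(N+1)>1$.

\subsection{A Localization Bound}
For $\bar c=c$, the next lemma is the localization theorem of \cite{SRS,GNS}. We claim no novelty for the method of heat flow and entropy, which we associate with \cite{GNS}. What we add is that, after passing to square roots, a spectral comparison of the two graphs is enough.

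\begin{lemma}\label{lem:loc}
Let $c\ge0$ and $\bar c>0$, with $A_c$ positive definite and $A_{\bar c}\preceq QA_c$. Then $\Gamma=GA_c^{-1}G^T\diag(\bar c)$ satisfies, for all $x\in\R^E$,
\[
\|\Gamma x\|_{\bar c}\le Q\|x\|_{\bar c},\qquad \bigl\||\Gamma|x\bigr\|_{\bar c}\le Q\Lambda\|x\|_{\bar c}.
\]
\end{lemma}

\begin{proof}
We must bound the Euclidean operator norms of $P$ and $|P|$, where
\[
P=\diag(\bar c)^{1/2}GA_c^{-1}G^T\diag(\bar c)^{1/2}.
\]
First, $\|P\|=\|A_c^{-1/2}A_{\bar c}A_c^{-1/2}\|\le Q$. Since $|P|$ is symmetric and nonnegative, it remains to bound $\xi^T|P|\xi$ for unit vectors $\xi>0$.

Let $L$ and $\bar L$ be the Laplacians of $c$ and $\bar c$ on all $N+1$ nodes, and let $\nabla_e$ be the difference across the edge $e$. Both Laplacians annihilate constants, so $\bar L\preceq QL$. The edges with $c_e>0$ form a connected graph. Define a positive probability measure on the nodes by $\mu(x)=\frac12\sum_{e\ni x}\xi_e^2$. For each node $y$, let $p_t^y$ solve the heat equation
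\[
\diag(\mu)\,\partial_tp_t^y=-Lp_t^y,\qquad p_0^y=\bm{1}_y/\mu(y).
\]
Then $p_t^y>0$ for $t>0$, $\sum_x\mu(x)p_t^y(x)=1$, and $p_t^y\to1$ as $t\to\infty$.

Let $\psi_k$ be a $\mu$-orthonormal basis with $L\psi_k=\lambda_k\diag(\mu)\psi_k$. Then $p_t^y=\sum_ke^{-\lambda_kt}\psi_k(y)\psi_k$, so
\[
(GA_c^{-1}G^T)_{ee'}=\sum_{\lambda_k>0}\frac{\nabla_e\psi_k\,\nabla_{e'}\psi_k}{\lambda_k}
=2\int_0^\infty\sum_y\mu(y)\,\nabla_ep_t^y\,\nabla_{e'}p_t^y\,dt .
\]
Consequently,
\begin{equation}\label{eq:heat}
\xi^T|P|\xi\le2\sum_y\mu(y)\int_0^\infty\Bigl(\sum_e\xi_e\sqrt{\bar c_e}\,|\nabla_ep_t^y|\Bigr)^2dt .
\end{equation}
Write $p=p_t^y$. If $e$ has endpoints $x$ and $x'$, then $|\nabla_ep|^2\le2(p(x)+p(x'))|\nabla_e\sqrt p|^2$. By the choice of $\mu$, we have $\sum_e2\xi_e^2(p(x)+p(x'))=4$. The Cauchy--Schwarz inequality therefore bounds the integrand in \eqref{eq:heat} by
\[
4\sqrt p^{\,T}\bar L\sqrt p\le4Q\sqrt p^{\,T}L\sqrt p\le Q(\ln p)^TLp=-Q\frac{d}{dt}\sum_x\mu(x)p(x)\ln p(x).
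\]
The second inequality uses $4(\sqrt r-\sqrt s)^2\le(r-s)(\ln r-\ln s)$. The last sum decreases from $\ln(1/\mu(y))$ to $0$. Thus $\xi^T|P|\xi\le2Q\sum_y\mu(y)\ln(1/\mu(y))\le Q\Lambda$.
\end{proof}

\subsection{A Sensitivity Upper Bound}
Flipping a bit is not a small perturbation, so we cannot expand in a power series. The exact formula for $D_{ij}v$ involves the inverse of $A(z^{ij})$, which is different for each pair, so Lemma~\ref{lem:loc} cannot be applied to the sum over pairs directly. We move the base point from $z^{ij}$ to $z^i$ and then to $z$. Each move turns a sum of squares over one index into a sum of absolute values.

\begin{theorem}\label{thm:sens}
For a diffusion system with parameters $(N,q,\kappa)$ and any input $z$, let $\bar c=w+[c](z)$. Then
\[
\bigl\|[v](z)\bigr\|_{\bar c}\le S:=18\,(9q^2\kappa)^6\Lambda^3 .
\]
\end{theorem}

\begin{proof}
Put $Q=9q^2\kappa\ge9$ and $\|\cdot\|=\|\cdot\|_{\bar c}$. By Lemma~\ref{lem:tree} and (D2),
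\[
A_{\bar c}\preceq A_w+8q^2\,\E A(z')\preceq QA(y)\quad\text{for all }y .
\]
From now on, $y$ and $y'$ differ from $z$ in at most two bits. An edge with $\bar c_e=0$ has $w_e=0$ and $c_e(y)=0$ for all such $y$, so we delete it. Lemma~\ref{lem:loc} then applies, in the same norm, to every $\Gamma_y=GA(y)^{-1}G^T\diag(\bar c)$.

Define $\gamma(y)=c(y)/\bar c$ and $\beta(y)=wb(y)/\bar c$. At $z$ we have
\begin{equation}\label{eq:norml}
[\gamma]\le1,\qquad\|\beta\|\le1,\qquad\|[\beta]\|\le\|[b]\|_w\le8q^2\le Q,
\end{equation}
by Lemma~\ref{lem:tree} and (D3). The definitions give two identities,
\begin{equation}\label{eq:ident}
x=\Gamma_y\bigl(\gamma(y)x\bigr)\ \text{ for }x\in\operatorname{range}G,\qquad
\Gamma_y\bigl(\gamma(y')v(y')-\beta(y')\bigr)=0 .
\end{equation}
In particular, $v=\Gamma_z\beta$ and $\|v\|\le Q$. We also use that any finite family of edge vectors satisfies
\begin{equation}\label{eq:lattice}
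\Bigl\|\max_k|x_k|\Bigr\|^2\le\sum_k\|x_k\|^2\le\Bigl\|\sum_k|x_k|\Bigr\|^2 .
\end{equation}
Abbreviate $v_i=D_iv(z)$ and $v_{ij}=D_{ij}v(z)$, and likewise for $\gamma$ and $\beta$.

\textbf{First differences.} Let $r_i=\beta_i-\gamma_iv$. By \eqref{eq:leibniz} and \eqref{eq:ident},
\[
v_i=\Gamma_{z^i}r_i=\Gamma_z(r_i-\gamma_iv_i).
\]
By \eqref{eq:norml}, $\|\sum_i|r_i|\|\le2Q$. The first formula and \eqref{eq:lattice} give $\|\max_i|v_i|\|\le2Q^2$. Since $\sum_i|\gamma_iv_i|\le\max_i|v_i|$, the second formula gives
\begin{equation}\label{eq:first}
\Bigl\|\sum_i|v_i|\Bigr\|\le Q\Lambda(2Q+2Q^2)\le3Q^3\Lambda .
\end{equation}

\textbf{Second differences.} Sums over $i\ne j$ run over ordered pairs. Let
\[
r_{ij}=\beta_{ij}-(\gamma_j+\gamma_{ij})v_i-(\gamma_i+\gamma_{ij})v_j-\gamma_{ij}v .
\]
For each $i$ we have $\sum_{j\ne i}(|\gamma_j|+|\gamma_{ij}|)\le1$. Hence $\sum_{i\ne j}|r_{ij}|\le2([\beta]+\sum_i|v_i|+|v|)$, and
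\[
\rho:=\Bigl\|\sum_{i\ne j}|r_{ij}|\Bigr\|\le7Q^3\Lambda .
\]
By \eqref{eq:leibniz}, $D_{ij}(\gamma v-\beta)=\gamma(z^{ij})v_{ij}-r_{ij}$. Using \eqref{eq:ident} with $y=z^{ij}$, $z^i$, and $z$, we obtain
\begin{align}
v_{ij}&=\Gamma_{z^{ij}}\,r_{ij},\label{eq:a}\\
v_{ij}&=\Gamma_{z^i}\bigl(r_{ij}-(\gamma_j+\gamma_{ij})v_{ij}\bigr),\label{eq:b}\\
v_{ij}&=\Gamma_z\bigl(r_{ij}-(\gamma_i+\gamma_j+\gamma_{ij})v_{ij}\bigr).\label{eq:c}
\end{align}

\emph{Step 1.} By \eqref{eq:a} and \eqref{eq:lattice}, $\sum_{i\ne j}\|v_{ij}\|^2\le Q^2\rho^2$.

\emph{Step 2.} Let $X_i=\sum_{j\ne i}|v_{ij}|$. The operator in \eqref{eq:b} does not depend on $j$, so
\[
X_i\le|\Gamma_{z^i}|\Bigl(\sum_{j\ne i}|r_{ij}|+\max_{j\ne i}|v_{ij}|\Bigr).
\]
Take norms and sum their squares over $i$. By Step 1 and \eqref{eq:lattice},
\[
\Bigl\|\max_iX_i\Bigr\|\le\Bigl(\sum_i\|X_i\|^2\Bigr)^{1/2}\le Q\Lambda(\rho+Q\rho)\le2Q^2\Lambda\rho .
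\]

\emph{Step 3.} The operator in \eqref{eq:c} depends on neither index. Moreover,
\[
\sum_{i\ne j}\bigl(|\gamma_i|+|\gamma_j|+|\gamma_{ij}|\bigr)|v_{ij}|
\le2\sum_i|\gamma_i|X_i+2\sum_{i<j}|\gamma_{ij}|X_i\le2\max_iX_i .
\]
Therefore
\[
\Bigl\|\sum_{i\ne j}|v_{ij}|\Bigr\|\le Q\Lambda(\rho+4Q^2\Lambda\rho)\le35Q^6\Lambda^3 .
\]
Together with \eqref{eq:first}, this gives $\|[v]\|\le Q+3Q^3\Lambda+\frac{35}{2}Q^6\Lambda^3\le S$.
\end{proof}

Since $\|[g]\|_w\le8q^2\le S$, the output satisfies
\begin{equation}\label{eq:Jsens}
[\mathcal{J}]\le\langle[g],[v]\rangle_w\le S^2 .
\end{equation}
This bound does not depend on the length of $z$ or on the condition number of $A(z)$.

\section{General Algorithms with Access to a Quantum FEM}\label{sec:lower}
We now show that small sensitivity prevents an algorithm from detecting Forrelation. The first step is a variant of the argument in \cite{RT,Wu,BS}, which we prove in the form that we need.

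\subsection{Two Input Distributions}
Let $\mathcal{U}$ be the uniform distribution on $\{\pm1\}^{2M}$. To sample from $\mathcal{F}$, draw a standard Gaussian vector $Y\in\R^M$, put $X=(Y,HY)$, and then draw independent signs $z_i$ with means $\sin X_i$.

\begin{lemma}\label{lem:gauss}
With probability $1-\mathcal{O}(1/M)$, we have $|\Phi|\le1/6$ under $\mathcal{U}$ and $\Phi\ge1/3$ under $\mathcal{F}$. Every $F:\{\pm1\}^{2M}\to\R$ satisfies
\[
|\E_{\mathcal{F}}F-\E_{\mathcal{U}}F|\le\frac1{4\sqrt M}\max_z\sum_{i<j}|D_{ij}F(z)| .
\]
\end{lemma}

\begin{proof}
We have $\E_{\mathcal{U}}\Phi^2=1/M$. For two standard Gaussians with correlation $r$, the product of their sines has mean $e^{-1}\sinh r$. Thus
\[
\E_{\mathcal{F}}\Phi=\frac1{eM}\sum_{i,j}H_{ij}\sinh H_{ij}\ge\frac1e>\frac13 .
\]
The conditional mean $M^{-1}(\sin Y)^TH\sin(HY)$ has gradient of norm at most $2/\sqrt M$. By the Gaussian Poincar\'e inequality, its variance is at most $4/M$. Given $Y$, let $\bar x$ and $\bar y$ be the means of $x$ and $y$. The terms $(x-\bar x)^THy$ and $\bar x^TH(y-\bar y)$ are uncorrelated and have second moments at most $M$, so the conditional variance of $\Phi$ is at most $2/M$. Chebyshev's inequality gives the first claim.

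Extend $F$ multilinearly to $[-1,1]^{2M}$. For $i\ne j$, we have $\partial_i\partial_jF(s)=\frac14\E[z_iz_jD_{ij}F(z)]$, where the bits of $z$ are independent with means $s$. Hence $\psi(X)=F(\sin X)$ satisfies
\[
\sum_{i<j}|\partial_i\partial_j\psi|\le\frac14\max_z\sum_{i<j}|D_{ij}F(z)|
\]
everywhere. The covariance $\Sigma$ of $X$ has unit diagonal, and its other entries are at most $M^{-1/2}$ in absolute value. Let $X_t$ be a centered Gaussian vector with covariance $(1-t)I+t\Sigma$. Gaussian integration by parts gives
\[
\frac d{dt}\E\psi(X_t)=\sum_{i<j}\Sigma_{ij}\,\E\,\partial_i\partial_j\psi(X_t).
\]
The values of $\E\psi(X_t)$ at $t=0$ and $t=1$ are $\E_{\mathcal{U}}F$ and $\E_{\mathcal{F}}F$.
\end{proof}

\subsection{A Complexity Lower Bound}

\begin{theorem}\label{thm:lower}
Suppose that a $T$-step algorithm solves Forrelation using diffusion systems with parameters at most $(N,q,\kappa)$ and tolerance at least $\epsilon$. Then
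\[
T\,q\,\kappa\,\epsilon^{-1}\log(N+1)=\Omega(M^{1/96}).
\]
In particular, \eqref{eq:main} holds for the finite-element systems of model problems with scalar coefficients.
\end{theorem}

\begin{proof}
For a probability distribution $p$ that depends on $z$, put
\[
s_1(p)=\max_z\sum_i\|D_ip(z)\|_1,\qquad s_2(p)=\max_z\sum_{i<j}\|D_{ij}p(z)\|_1 .
\]
We exhibit a valid solver for which the answer to each single step satisfies $s_1\le R$ and $s_2\le R^2$, where $R=CS^2/\epsilon$.

Reading a bit has $s_1=2$ and $s_2=0$. For a sample, the probabilities of the edges satisfy
\[
\sum_e[p_e]\le\sum_e\bar c_e[v_e]^2\le S^2
\]
by Theorem~\ref{thm:sens}. Including the failure symbol, $s_1$ and $s_2$ are at most $2S^2$.

For an estimate, let $\theta$ be the cubic B-spline. It is nonnegative, is $C^2$, is supported on $[-2,2]$, and its integer translates sum to one. Let the solver return $k\epsilon/2$ with probability $\theta(2\mathcal{J}/\epsilon-k)$, $k\in\Z$. This answer is always within $\epsilon$ of $\mathcal{J}$. As a map from $\mathcal{J}\in\R$ to $\ell^1$, its distribution has first and second derivatives bounded by $C/\epsilon$ and $C/\epsilon^2$. Hence
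\[
\|D_ip\|_1\le\frac C\epsilon|D_i\mathcal{J}|,\qquad
\|D_{ij}p\|_1\le\frac C\epsilon|D_{ij}\mathcal{J}|+\frac C{\epsilon^2}|D_i\mathcal{J}||D_j\mathcal{J}|,
\]
and \eqref{eq:Jsens} gives the required bounds.

Now fix the coins of the algorithm. Let $p_t$ be the distribution of the first $t$ answers. Then $p_{t+1}$ is the product of $p_t$ and the conditional distribution of the next answer, which obeys the single-step bounds for every history. Apply \eqref{eq:leibniz} with $\psi=p_t$. In the two mixed terms, sum first over the index that acts on the conditional distribution, using its bound at the point $z^i$ or $z^j$. We obtain
\[
s_1(p_{t+1})\le s_1(p_t)+R,\qquad s_2(p_{t+1})\le s_2(p_t)+R\,s_1(p_t)+R^2 .
\]
Thus $s_2(p_T)\le T^2R^2$. After averaging over the coins, the acceptance probability $F$ satisfies $\sum_{i<j}|D_{ij}F|\le T^2R^2$ at every input. By Lemma~\ref{lem:gauss} and the correctness of the algorithm,
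\[
\frac13-\mathcal{O}\Bigl(\frac1M\Bigr)\le\frac{T^2R^2}{4\sqrt M}\le\frac{C\,T^2q^{48}\kappa^{24}\Lambda^{12}}{\epsilon^2\sqrt M}.
\]
This proves the first claim. The second follows from Lemma~\ref{lem:fem}.
\end{proof}

We have not optimized the exponent. What matters is that $N$ enters only through its logarithm. If the other parameters are polynomial in $n$, then simulating one $n$-qubit computation requires a doubly exponential number of unknowns.

\begin{remark}
Some condition like (D2) is needed. A layered branching program with $\poly(M)$ nodes computes $\Phi$ exactly. Its active transitions, viewed as resistors, connect the start to the accepting node exactly when $\Phi\ge1/3$. So networks of unrestricted contrast do solve Forrelation.
\end{remark}

The theorem also applies to quantum algorithms built from switching networks \cite{JK,JJKP}. Such a network is a weighted graph with terminals $s$ and $t$, in which each edge is turned on by one value of one input bit. It has witness sizes $W_+$ and $W_-$ if the following two conditions hold. On accepted inputs, the edges that are on have effective resistance at most $W_+$ between $s$ and $t$. On rejected inputs, there is a potential that equals $1$ at $s$ and $0$ at $t$, is constant across the edges that are on, and has energy at most $W_-$ on the whole graph. Cornelissen \cite{Cor} asked whether Forrelation separates this model from general quantum algorithms. We obtain a separation for networks with $\exp(M^{o(1)})$ nodes.

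\begin{corollary}
A switching network for Forrelation with $N+1$ nodes satisfies
\[
(1+W_+W_-)\log(N+1)=\Omega(M^{1/96}).
\]
\end{corollary}

\begin{proof}
Keep the component of $t$ in the whole graph, ground $t$, and put $\kappa=1+3W_+W_-$. Give an edge of weight $w_e$ conductance $w_e$ when it is on and $w_e/\kappa$ when it is off. Let $\sigma$ be the resulting effective conductance. Add an edge from $s$ to $t$ with weight and conductance $1/W_+$, and let $b=g$ equal $\sqrt{W_+}$ on it and zero elsewhere. This is a diffusion system with $q=1$ and $\mathcal{J}=1/(1+W_+\sigma)$. Its output is at most $1/2$ on accepted inputs and at least $3/4$ on rejected inputs. Apply Theorem~\ref{thm:lower} with $T=1$ and $\epsilon=1/10$.
\end{proof}

\section{Anisotropic Coefficients}\label{sec:aniso}
For a matrix coefficient, the stiffness matrix may have positive off-diagonal entries, and Lemma~\ref{lem:fem} no longer applies. We treat the exact solution first and the finite-element solution second.

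\subsection{A Complexity Lower Bound for the Exact Solution}
We approximate the equation by a graph Laplacian with long edges on a much finer grid. Since only $\log N$ matters, crude error estimates are enough.

\begin{lemma}\label{lem:approx}
For every model problem with parameters $(d,h,K,q)$ and every $\epsilon$, there is a diffusion system with the same $q$, with
\[
\kappa=\mathcal{O}(d^2K),\qquad\log N\le\poly\bigl(d,K,\log(1/h),\log(2/\epsilon)\bigr),
\]
whose output satisfies $|J(z)-4\mathcal{J}(z)|\le\epsilon$ for all $z$.
\end{lemma}

\begin{proof}
Call a quantity \emph{moderate} if its logarithm is bounded above by such a polynomial, uniformly in $z$. Let $\tau$ be a small constant multiple of $\epsilon/K$. The Poincar\'e inequality gives $\|\Dd\phi\|_{L^2}^2\le2\|\nabla\phi\|_{L^2}^2$ on $H_0^1(\mathcal{D})$, so $\|\Dd u\|_{L^2}\le2$.

\emph{Step 1: Rational directions.} On each simplex, write $a-I=\sum_{k=1}^d\alpha_k\alpha_k^T$ with $|\alpha_k|\le\sqrt K$. Round the $\alpha_k$ to a fixed grid, fine enough that $a$ changes by at most $\tau$ in norm. By coercivity, $J$ changes by $\mathcal{O}(\tau)$. After replacing $K$ by $K+1$, we may therefore assume that
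\[
a=I+\sum_{\xi\in\Xi}c_\xi\,\xi\xi^T,\qquad 0\le c_\xi\le K,\qquad\Xi=\{\xi\in\Z^d:0<|\xi|_\infty\le R\}.
\]
Here $R=\poly(d,K,1/\tau)$, so $|\Xi|$ is moderate. The $c_\xi$ are constant and $q$-query on each simplex.

\emph{Step 2: Little energy lies near the interfaces.} We use the argument of Meyers \cite{Mey}. Extend $u$ to the torus $(\R/2\Z)^d$ as a function that is odd in each variable. For each $P=\diag(\pm1)$, put $a(Px)=Pa(x)P$, and extend $b$ and $g$ with the symmetry of $\Dd u$. Then \eqref{eq:weak} holds for all periodic $\phi$. Indeed, only the part of $\phi$ that is odd in each variable contributes, and that part vanishes on $\partial\mathcal{D}$. We give the torus total measure one, so that norms of the extensions equal norms on $\mathcal{D}$.

With $b=(f,b')$, let $\zeta=b'-\bm{e}_1\int_0^{x_1}f$. Then $a\nabla u-\zeta$ is divergence free. Each simplex has volume $h^d/d!$, so $b$, $g$, and $\zeta$ have moderate supremum norms. If $\mathcal{P}$ is the orthogonal projection onto periodic gradients, then
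\begin{equation}\label{eq:meyers}
\nabla u=\mathcal{P}\bigl((I-a/K)\nabla u+\zeta/K\bigr).
\end{equation}
The entries of $\mathcal{P}$ are products of two Riesz transforms, whose $L^4$ norms are bounded independently of $d$ (by \cite{IM} and transference to the torus \cite{dL}). So $\mathcal{P}$ has norm $1$ on $L^2$ and norm $\mathcal{O}(d^2)$ on $L^4$. By interpolation, it has norm at most $1+1/(2K)$ on $L^p$ for some $p$ with
\[
\frac12-\frac1p=\Omega\Bigl(\frac1{K\log(2d)}\Bigr).
\]
Since $\|I-a/K\|\le1-1/K$, the Neumann series for \eqref{eq:meyers} converges in $L^2$ and in $L^p$. It gives $\|\nabla u\|_{L^p}\le3\|\zeta\|_{L^p}$. As $\|u\|_{L^p}\le\|\partial_1u\|_{L^p}$, the norm $\|\Dd u\|_{L^p}$ is moderate.

The data jump only across the hyperplanes $x_i\in h\Z$ and $x_i\pm x_j\in h\Z$, $i\ne j$. Let $\Omega_t$ be the set of points within $\ell^\infty$ distance $t$ of them. Its measure is at most $4d^2t/h$. By H\"older's inequality, we can choose $\delta$, with $1/\delta$ moderate, such that
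\begin{equation}\label{eq:layer}
\|\Dd u\|_{L^2(\Omega_{4\delta})}\le\tau,\qquad\|b\|_{L^2(\Omega_{4\delta})}\le\tau\qquad\text{for all }z .
\end{equation}

\emph{Step 3: The diffusion system.} Let $\chi:\mathcal{D}\to[0,1]$ vanish on $\Omega_{2\delta}$, equal one outside $\Omega_{3\delta}$, and be $(1/\delta)$-Lipschitz. Then $\chi c_\xi$, $\chi b$, $\chi g$, and $\hat a=I+\chi(a-I)$ have moderate bounds and Lipschitz constants. Let $1/\eta$ be a moderate integer, chosen below, with $2\eta R\le\delta$.

Consider functions on the grid of width $\eta$ that vanish on $\partial\mathcal{D}$. Put $\partial_\xi\phi(x)=(\phi(x+\eta\xi)-\phi(x))/\eta$. Let $\nabla_\eta\phi$ collect the $d$ axis differences, and let $\Dd_\eta\phi=(\phi,\nabla_\eta\phi)$. Write $\langle\cdot\rangle$ for the average over $\{0,\eta,\dots,1-\eta\}^d$, and $\|\cdot\|_\eta$ for the corresponding $L^2$ norm. Define $u_\eta$ by
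\[
\mathcal{A}(u_\eta,\phi):=\Bigl\langle\nabla_\eta u_\eta\cdot\nabla_\eta\phi+\sum_{\xi\in\Xi}\chi c_\xi\,\partial_\xi u_\eta\,\partial_\xi\phi\Bigr\rangle=\langle\chi b\cdot\Dd_\eta\phi\rangle\quad\forall\phi,
\]
omitting the terms of the sum where $\chi=0$. Put $J_\eta=\langle\chi g\cdot\Dd_\eta u_\eta\rangle$.

The form $\mathcal{A}$ is a graph Laplacian with $q$-query conductances. Give weight $w_e=\eta^{d-2}$ to the axis edges in its first term and weight zero to the other edges. Add an edge of weight $\eta^d$ and conductance zero from each node to the ground. Then $A_w$ represents $\|\Dd_\eta\phi\|_\eta^2\le2\|\nabla_\eta\phi\|_\eta^2$.

To check (D2), route each edge from $x$ to $x+\eta\xi$ along a translate of a fixed axis path with $|\xi|_1$ steps. For each $\xi$, a given axis edge lies on at most $|\xi|_1$ such paths. All starting points with $\chi(x)\ne0$ whose paths use that edge lie in one simplex, because $2\eta R\le\delta$. On this simplex, $\sum_\xi c_\xi|\xi|_1^2\le d\operatorname{tr}(a-I)\le d^2K$. By the Cauchy--Schwarz inequality,
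\[
\|\nabla_\eta\phi\|_\eta^2\le\mathcal{A}(\phi,\phi)\le(1+d^2K)\|\nabla_\eta\phi\|_\eta^2 .
\]
This proves (D2). For a sufficiently large moderate $1/\eta$, the norms $\|\chi b\|_\eta$ and $\|\chi g\|_\eta$ are at most $2$. Halving both fields gives a diffusion system with $4\mathcal{J}=J_\eta$.

\emph{Step 4: The error.} Let a tilde denote convolution with a smooth, even product mollifier supported in $[-\delta,\delta]^d$. Put $\sigma=(0,a\nabla u)-b$. The derivatives of $\tilde u$ and $\tilde\sigma$ up to order two are moderate, and $\tilde u$ vanishes on $\partial\mathcal{D}$. By \eqref{eq:weak}, $\tilde\sigma=(\tilde\sigma_0,\tilde\sigma')$ satisfies $\tilde\sigma_0=\nabla\cdot\tilde\sigma'$. The field
\[
r=(0,\hat a\nabla\tilde u)-\chi b-\tilde\sigma
\]
vanishes outside $\Omega_{3\delta}$. Hence $\|r\|_{L^2}\le4K\tau$ by \eqref{eq:layer}.

There is a moderate $B$, independent of $\eta$, such that every grid function $\phi$ satisfies
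\begin{align*}
|\mathcal{A}(\tilde u,\phi)-\langle\hat a\nabla\tilde u\cdot\nabla_\eta\phi\rangle|&\le B\eta\|\Dd_\eta\phi\|_\eta,\\
|\langle\tilde\sigma\cdot\Dd_\eta\phi\rangle|&\le B\eta\|\Dd_\eta\phi\|_\eta,
\end{align*}
and such that $\|r\|_\eta^2\le\|r\|_{L^2}^2+B\eta$. For the first bound, replace $\partial_\xi\tilde u$ by $\xi\cdot\nabla\tilde u$, expand $\partial_\xi\phi$ along its axis path, and shift the summation index in each term. This moves the argument of the Lipschitz function $\chi c_\xi\,\xi\cdot\nabla\tilde u$ by at most $\eta R$ in each coordinate, and the number of terms is moderate. The second bound follows from summation by parts and $\tilde\sigma_0=\nabla\cdot\tilde\sigma'$. The third compares the integral of a Lipschitz function with its Riemann sum.

Choose $\eta$ with $B\eta\le\tau^2$. Then $|\mathcal{A}(\tilde u-u_\eta,\phi)|\le CK\tau\|\Dd_\eta\phi\|_\eta$, so coercivity gives $\|\Dd_\eta(\tilde u-u_\eta)\|_\eta\le CK\tau$. Taking $B$ large enough to cover one more Riemann sum, we get
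\[
J_\eta=\int_{\mathcal{D}}\chi g\cdot\Dd\tilde u+\mathcal{O}(K\tau)=\int_{\mathcal{D}}\widetilde{\chi g}\cdot\Dd u+\mathcal{O}(K\tau).
\]
The field $\widetilde{\chi g}-g$ is supported in $\Omega_{4\delta}$ and has norm at most $2$. By \eqref{eq:layer}, $|J_\eta-J|=\mathcal{O}(K\tau)$, which is at most $\epsilon$ by the choice of $\tau$.
\end{proof}

\begin{theorem}\label{thm:exact}
Suppose that a $T$-step algorithm solves Forrelation when each call returns the exact output $J$, within $\epsilon$, of a model problem with dimension at most $d$, mesh size at least $h$, contrast at most $K$, and $q$-query data. Then
\[
T\,q\,K\,\epsilon^{-1}\,d\log(1/h)\ge M^{\Omega(1)}
\]
for large $M$. Symmetric matrix coefficients are allowed.
\end{theorem}

\begin{proof}
For each call, apply Lemma~\ref{lem:approx} with tolerance $\epsilon/2$. Four times an estimate of $\mathcal{J}$ within $\epsilon/8$ is a valid answer. Now apply Theorem~\ref{thm:lower}.
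\end{proof}

\subsection{BQP-hardness of the Finite-Element System}
The finite-element output of the same model problem can encode any quantum circuit. We use the standard encoding of a computation by its history, as in \cite{HHL}. The new point is that its equations fit inside simplices of the uniform mesh.

\begin{theorem}\label{thm:hard}
Let $U=U_L\cdots U_1$ be a circuit on $n\ge2$ qubits in which each gate is a one-qubit Hadamard gate or a diagonal matrix of signs. Let $0<\tau\le1$, and put
\[
d=n+2,\qquad h=\frac1{L+3},\qquad\lambda=\frac{64\,d^4(L+1)^4}{\tau}.
\]
There is a model problem of contrast $K=1+5\lambda$ such that
\[
\bigl|\lambda J_h-\langle0|U|0\rangle\bigr|\le\tau .
\]
Its data on each simplex are efficiently computable from at most one diagonal entry of one gate.
\end{theorem}

\begin{proof}
For $x\in\{0,1\}^n$ and $0\le t\le L$, consider the interior node
\[
p(x,t)=h\,(1+x_1,\dots,1+x_n,\,1+t,\,1).
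\]
For $\phi\in V_h$, write $\psi_t(x)=\phi(p(x,t))$. The point $p(x,t)-h\bm{e}_d$ lies on the boundary. Let $\mathcal{T}(x,t;i,j)$ be the union of the simplices that have this point as base corner and whose permutation begins with $(d,i,j)$. These sets have disjoint interiors and common volume $\nu=h^d/(d(d-1)(d-2))$. We attach linear forms in $\psi$ to some of them.
\begin{itemize}
\item[-] To $\mathcal{T}(x,0;1,2)$, attach $\psi_0(x)$.
\item[-] If $U_{t+1}$ is diagonal, attach $\psi_{t+1}(x)-U_{t+1}(x,x)\psi_t(x)$ to $\mathcal{T}(x,t;n+1,1)$.
\item[-] If $U_{t+1}$ is a Hadamard gate on qubit $k$, then for each $x$ with $x_k=0$, put $x'=x+\bm{e}_k$ and attach
\begin{align*}
\psi_{t+1}(x')-\tfrac1{\sqrt2}\bigl(\psi_t(x)-\psi_t(x')\bigr)&\quad\text{to }\mathcal{T}(x,t;k,n+1),\\
\tfrac1{\sqrt2}\bigl(\psi_{t+1}(x)+\psi_{t+1}(x')\bigr)-\psi_t(x)&\quad\text{to }\mathcal{T}(x,t;n+1,k).
\end{align*}
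\end{itemize}
Each form involves only the vertices $x^1,x^2,x^3$ shared by the simplices of its set, and $\phi(x^0)=0$. By \eqref{eq:kuhn}, it equals $h\,\alpha\cdot\nabla\phi$ there for a constant vector $\alpha$. In the order listed, these vectors are
\begin{gather*}
\bm{e}_d,\qquad(1\mp1)\bm{e}_d+\bm{e}_{n+1},\qquad\bm{e}_d+(1+\tfrac1{\sqrt2})\bm{e}_k+\bm{e}_{n+1},\\
(\sqrt2-1)\bm{e}_d+\sqrt2\,\bm{e}_{n+1}+\tfrac1{\sqrt2}\bm{e}_k,
\end{gather*}
so $|\alpha|^2\le5$. Set $a=I+\lambda\alpha\alpha^T$ on these sets and $a=I$ elsewhere.

Let $Z$ be the square matrix that maps $\psi$ to the list of forms. Put $\rho_0=\psi_0$ and $\rho_t=\psi_t-U_t\psi_{t-1}$. The two Hadamard forms are $\rho_{t+1}(x')$ and $(\rho_{t+1}(x)+\rho_{t+1}(x'))/\sqrt2$, and the other forms are entries of $\rho$. Hence $\|\rho\|_2\le2\|Z\psi\|_2$. Since $\|\psi\|_2\le(L+1)\|\rho\|_2$, we have $\|Z^{-1}\|\le2(L+1)$.

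Let $b=(0,\nu^{-1/2}\bm{e}_d)$ on $\mathcal{T}(0,0;1,2)$ and $g=(0,\nu^{-1/2}\bm{e}_d)$ on $\mathcal{T}(0,L;1,2)$, and let both vanish elsewhere. They have norm one and represent the functionals $\nu^{1/2}h^{-1}\psi_0(0)$ and $\nu^{1/2}h^{-1}\psi_L(0)$. The stiffness matrix is $A_\Delta+\lambda\nu h^{-2}Z^TZ$, where the second term acts only on the nodes $p(x,t)$. Eliminating the other nodes gives
\[
J_h=\bm{e}_{(0,L)}^T(\lambda Z^TZ+Y)^{-1}\bm{e}_{(0,0)}.
\]
Here $Y$ is a Schur complement of $h^2\nu^{-1}A_\Delta$, so $0\preceq Y\preceq4d^4I$.

The row of $Z$ for the form $\psi_0(0)$ is $\bm{e}_{(0,0)}^T$. Therefore $(Z^TZ)^{-1}\bm{e}_{(0,0)}$ is the vector on which this form equals one and all other forms vanish. That vector is $\psi_t=U_t\cdots U_1|0\rangle$. The resolvent identity now gives
\[
\bigl|\lambda J_h-\langle0|U|0\rangle\bigr|\le\|Z^{-1}\|^4\,\|Y\|/\lambda\le\tau .\qedhere
\]
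\end{proof}

Hadamard and Toffoli gates are universal \cite{Aha}, and a Toffoli gate or an oracle gate is a diagonal gate conjugated by a Hadamard gate. The acceptance bias of a real circuit $V$ is the amplitude $\langle0|V^TDV|0\rangle$, where $D$ applies a sign to the output qubit. So estimating $J_h$ for matrix coefficients is $\BQP$-hard, relative to every oracle. The hard matrices have $\mathcal{O}(d)$ nonzeros per row and polynomial condition number, so the quantum FEM solves them efficiently.

\begin{remark}
Apply Theorem~\ref{thm:hard} to the circuit \eqref{eq:forr} with $\tau=1/20$. Then $\E_{\mathcal{F}}J_h-\E_{\mathcal{U}}J_h\ge1/\poly(n)$. For the same data, Lemma~\ref{lem:approx} with $\epsilon=1/M$, the bound \eqref{eq:Jsens}, and Lemma~\ref{lem:gauss} give
\[
|\E_{\mathcal{F}}J-\E_{\mathcal{U}}J|\le\poly(n)\,2^{-n/2}.
\]
All but an exponentially small part of the signal lies in the discretization error $J_h-J$.
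\end{remark}

\section{An Oracle Separation}\label{sec:oracle}
Finally, we translate the lower bounds into a statement about complexity classes. Let a machine describe a diffusion system or a model problem by Boolean circuits. The circuits for the data may contain gates for an oracle $O$, while those for the graph and its weights may not. The numbers $\kappa$, $K$, $d$, and $1/\epsilon$ are written in unary, while $1/h$ and the node labels are written in binary.

A call is \emph{valid} if the bounds in Definition~\ref{def:model} or Definition~\ref{def:system} hold for every oracle. For data subject to pointwise bounds, this is arranged by clipping the outputs of the circuits. Invalid calls receive a fixed answer.

\begin{corollary}\label{cor:oracle}
There are an oracle $O$ and a language in $\BQP^O$ that no probabilistic polynomial-time machine decides with access to $O$, to the ideal solver for diffusion systems, and to estimates of the exact outputs of model problems. In particular, these problems are not $\BQP^O$-hard, even under adaptive randomized reductions.
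\end{corollary}

\begin{proof}
For each $n\ge6$, let $O$ store a string $z^{(n)}$ of length $2^{n+1}$ that satisfies the Forrelation promise. The language $\{1^n:n\ge6,\ \Phi(z^{(n)})\ge1/3\}$ then lies in $\BQP^O$. Answer calls by the solvers in the proofs of Theorems~\ref{thm:lower} and~\ref{thm:exact}.

Enumerate the clocked polynomial-time machines. For the next machine, choose a large $n$ for which $z^{(n)}$ is not yet fixed. On input $1^n$, the machine and its circuits can reach only finitely many of the stored strings. Set each of these that is still free, other than $z^{(n)}$, to the all-ones string, which satisfies the promise.

As an algorithm with input $z^{(n)}$, the machine has $T$, $q$, $\kappa$, $1/\epsilon$, and $\log N$ polynomial in $n$. This remains true after Lemma~\ref{lem:approx} is applied to its model problems. By the proof of Theorem~\ref{thm:lower}, for large $n$ there is a string satisfying the promise on which it errs with probability greater than $1/3$. Fix $z^{(n)}$ to be this string, and continue. Strings that are never fixed are set to all ones.
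\end{proof}

\section{Conclusions}\label{sec:concl}
The solution of a diffusion system has second differences whose total size is polynomial in $q$, $\kappa$, and $\log N$. As a result, solvers for such systems cannot decide Forrelation efficiently, however fine the mesh and however good the preconditioner. This answers Question~\ref{q1} in the negative for black-box reductions, polynomial contrast, normalized data, and classical outputs. An unconditional answer without oracles would separate quantum from classical polynomial time.

Under the same assumptions, the answer to Question~\ref{q2} is yes for the finite-element system and no for the equation. Hardness of a discretized problem is therefore not, by itself, evidence of a quantum advantage for the underlying PDE.

Two problems remain open. The first is to place preconditioned diffusion problems in a classical complexity class that is not believed to contain $\BQP$, which would give evidence beyond the black-box setting. The second concerns coupled and saddle-point problems. The proof of Theorem~\ref{thm:sens} uses the graph structure only through Lemma~\ref{lem:loc}, so it is natural to ask which other operators satisfy such a localization bound.

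\end{document}
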